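# Convex multiple scan data association is optimal to within a constant factor in target density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data association over three or more scans is NP-hard, so trackers rely on relaxations whose accuracy is judged by simulation. This paper bounds the price of doing so for every model with Poisson targets and false alarms. Suppose that the optimal Bayesian tracker has link error rate $\varepsilon$ when the density of targets and false alarms is multiplied by $C$. We show that, at the original density, the minimiser of a convex free energy breaks at most a fraction $\varepsilon+O(1/\log C)$ of the true links, whatever the number of scans. For a fixed number of scans, a tightened version runs in polynomial time and recovers all but a fraction $O(\varepsilon+C^{-1/4})$ of the tracks exactly. Nothing is assumed about geometry, dimension, dynamics or noise. Intractability therefore costs at most a factor in density that depends on the number of scans and the tolerated error. Guarantees follow for the fractional free energies of Williams and Lau and for the linear programming relaxation. The first bound is sharp: it becomes non-trivial at $C=e$, and below that factor the convex beliefs can lose almost every link.

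## I. Introduction

A multiple target tracker must decide which measurements share an origin. With three or more scans of measurements, this problem contains three-dimensional matching, and is NP-hard [1], [2]. The usual responses are:

1. To process one scan at a time, as in joint probabilistic data association (JPDA) [3]
2. To seek the most probable association through a Lagrangian or linear programming (LP) relaxation, as in multiple hypothesis tracking [2], [4], [5]
3. To approximate the marginal association probabilities by belief propagation (BP) [6], [7], or by minimising a convex free energy [8]

Williams and Lau [8] observed that the Bethe free energy, which underlies BP, is non-convex over multiple scans, and that its beliefs can rule out the truth. They proposed a convex replacement, which was more reliable in simulation. This leaves open how much a convex method gives up relative to exact inference. In principle, there could be sensors for which exact inference copes with a million times more targets than any tractable method.

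Existing theory does not exclude this. For two sets of points, recovery thresholds and local approximations are known in particular models [9], [10]. For more sets, scaling methods approximate the partition function when the weights are balanced [11], which tracking likelihoods are not. The closest work concerns a matching planted in a random hypergraph with independent edges. There, the cavity method predicts a range in which recovery is possible but BP fails [12]. For $S$ sets and unweighted edges, Villani and Yang [13] prove that recovery is possible up to a mean degree of about $e^{S-1}$. They give an efficient algorithm up to degree $(S-1)/4$, and conjecture that a gap is real. Independence of edges is not available in tracking, where candidate tracks are coupled through the geometry.

### A. Contributions

We compare convex inference at a given density with optimal inference at $C$ times that density, for an arbitrary Poisson model.

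1. Theorem 1 bounds the fraction of broken links, uniformly in the number of scans.
2. Theorem 2 bounds the fraction of incorrect tracks. For a fixed number of scans, no model has a gap between possible and tractable association beyond a constant factor in density.
3. Theorem 3 extends the guarantee to the free energies of [8] and to the LP relaxation.
4. Theorem 4 shows that the constant in theorem 1 is the best possible.

The proof shows that errors in the beliefs make the free energy fall as density increases. If the optimal tracker remains accurate, there is little room for it to fall. Trading density for entropy by random thinning is familiar from the spread lemma [14], [15]. Lemma 2 uses the recursion of the probability hypothesis density (PHD) filter [16] and its associated likelihood [17]. It plays the role that permanent inequalities [18], [19] play for a single scan.

## II. Background and Model

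### A. Multiple scan data association

Scan $s\in\{1,\dots,S\}$, $S\ge2$, has its own measurement space $\mathcal Z_s$, with a finite, non-atomic reference measure. A *track* is a non-empty set containing at most one point from each $\mathcal Z_s$. The symbol $\int \mathrm dy$ denotes summation over the scans that the track $y$ occupies, and integration over its points.

The true tracks form a Poisson point process (PPP) $Y$ with bounded intensity $\mu(y)$ and total mass $|\mu|=\int\mu(y)\,\mathrm dy$. A false alarm is a track with one point. In the standard model, with target intensity $\lambda$,

$$\mu(y)=\int\lambda(x)\prod_{z_s\in y}P^{\rm d}_s(x)p_s(z_s|x)\prod_{s\text{ missed}}[1-P^{\rm d}_s(x)]\,\mathrm dx, \tag{1}$$

with the false alarm intensity added when $|y|=1$. Here $x$ may be a whole trajectory. We do not use this form. The boundedness and finiteness assumptions ensure that integrals exist, and no constant depends on them. The intensity $C\mu$ describes the same sensors with $C$ times as many targets and false alarms.

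The tracker observes $Z$, the union of the true tracks. Its density is $e^{-|\mu|}L(Z)$, where

$$L(Z)=\sum_{Y'}\prod_{y\in Y'}\mu(y) \tag{2}$$

and $Y'$ ranges over partitions of $Z$ into tracks. The posterior probability of a partition is its term in (2) divided by $L(Z)$. We write $p_y=\Pr(y\in Y\mid Z)$ for the exact marginals, and $H(\mu)$ for the conditional entropy of $Y$ given $Z$.

We use the Mecke formula [20]. For a sum over distinct true tracks, it states that

$$\mathbb E\sum_{t_1,\dots,t_k}f(t_1,\dots,t_k,Y)=\int\mathbb E f(t_1,\dots,t_k,Y\cup\{t_1,\dots,t_k\})\prod_j\mu(t_j)\,\mathrm dt_j .$$

### B. Convex free energy

A *candidate* is a track contained in $Z$. Beliefs $q_y\ge0$ on the candidates are *feasible* if they satisfy the consistency constraints

$$\sum_{y\ni u}q_y=1\quad\forall\,u\in Z. \tag{3}$$

Both $p$ and the indicator $1_Y$ of the truth are feasible. The *convex beliefs* are the unique feasible minimiser of

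$$F_\mu(q)=\sum_y q_y\Big(\log\frac{q_y}{\mu(y)}-1\Big). \tag{4}$$

This is a multi-marginal scaling problem, e.g., [21]. The *tightened beliefs* minimise (4) subject to (3) and, for every candidate $t$,

$$\sum_{y:\,\emptyset\ne y\cap t\ne t}q_y+2\sum_{y\supseteq t}q_y\ge2. \tag{5}$$

Every partition satisfies (5), since it either keeps $t$ together or splits it into at least two parts. Hence so does $p$. Both problems are convex, with at most $(|Z|+1)^S$ variables. For fixed $S$, they can be solved to any additive tolerance in polynomial time, given the candidates' weights.

In the setting of [8], the targets are known in advance. We represent this by a *cued* model, in which scan 1 detects every target and has no false alarms. Let $q_s^{i,j}$ be the total belief of tracks containing cue $i$ and measurement $j$ of scan $s$. Let $q_s^{0,j}$ be the belief that this measurement is a false alarm, and let $\phi(w)=-(1-w)\log(1-w)$. After the kinematic states are eliminated, the free energy of [8] is, up to a constant,

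$$F^{\gamma,\beta}(q)=F_\mu(q)+\sum_{s\ge2}\sum_j\Big[q_s^{0,j}+(1-\beta_s)\phi(1-q_s^{0,j})+\gamma_s\sum_{i\ge1}\phi(q_s^{i,j})\Big]. \tag{6}$$

It is convex when $\sum_s\gamma_s\le1$, and is the Bethe free energy when all weights equal one. In the latter case, replacing $\phi(w)$ by $w$ makes the bracket constant. Thus (4) is the Bethe free energy with its concave terms linearised at zero.

### C. Performance measures

A track $t$ contains $|t|-1$ *links*. The expected number of true links is $R(\mu)=\int(|t|-1)\mu(t)\,\mathrm dt$, which we assume is positive. If $n_2$ is the expected number of tracks with at least two points, then $n_2\le R(\mu)\le(S-1)n_2$. Normalising by $R(\mu)$ prevents false alarms from diluting an error rate.

The *predecessor* of a measurement is the previous point of its true track, or "none". Let $\operatorname{err}(\mu)$ be the least expected number of wrongly estimated predecessors, over all estimators and with no limit on computation. The optimal link error rate is

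$$\varepsilon(\mu)=\operatorname{err}(\mu)/R(\mu)\in[0,1].$$

For feasible beliefs, define

$$\operatorname{cut}(q)=\sum_{t\in Y}\Big(\sum_{y:\,y\cap t\ne\emptyset}q_y-1\Big),\qquad W(q)=\sum_{y\notin Y}q_y. \tag{7}$$

If $q$ is a partition, a true track split into $k$ parts contributes $k-1$ to $\operatorname{cut}(q)$, as in the score of [22]. The quantity $W(q)$ is the belief placed on tracks that are not exactly right. We write

$$\kappa=\frac{\mathbb E\operatorname{cut}(q)}{R(\mu)}\in[0,1],\qquad \delta=\frac{\mathbb E\,W(q)}{R(\mu)}.$$

Summing (3) over measurements gives

$$\sum_{t\in Y}|t|(1-q_t)\le S\,W(q),\qquad \|q-1_Y\|_1\le(S+1)W(q). \tag{8}$$

**Lemma 1.** *If $\mu'\le\mu$, then $H(\mu')\le H(\mu)$ and $\operatorname{err}(\mu')\le\operatorname{err}(\mu)$. If $C\ge1$, then $\varepsilon(\mu)\le\varepsilon(C\mu)$.*

*Proof.* A scene of intensity $\mu$ is the union of independent scenes of intensities $\mu'$ and $\mu-\mu'$. Revealing the tracks of the second cannot increase the entropy, or the optimal error on the first. For the last claim, a uniform thinning by $1/C$ carries a fraction $1/C$ of the expected errors and of the expected links. ∎

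## III. Accuracy of Convex Data Association

### A. Bound for any number of scans

Let $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. This increases from $g(0)=0$ to $g(1)=\log4$.

**Theorem 1.** *Let $C>1$ and $\varepsilon=\varepsilon(C\mu)$. For every $S$ and every $\mu$, the convex beliefs at intensity $\mu$ satisfy*

$$\kappa\le\frac{1+\varepsilon\log\lceil C\rceil+g(\varepsilon)}{\log C}. \tag{9}$$

*In particular, $\kappa\le\varepsilon+2.4/\log C$ for integers $C\ge2$.*

The proof follows the amount by which the convex beliefs improve on the truth,

$$G(\mu)=\mathbb E\Big[F_\mu(1_Y)-\min_qF_\mu(q)\Big],$$

as the density changes. It rests on three lemmas, proven in appendices A and B. The first compares $G$ with the exact entropy.

**Lemma 2.** *Let $Y$ have intensity $\mu$, and let $a$ be any bounded track intensity. For any feasible $q$, which may depend on $Y$,*

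$$\mathbb E[F_\mu(1_Y)-F_a(q)]\le H(\mu)+R(\mu)+|a|-|\mu|. \tag{10}$$

*Also $\mathbb E[F_\mu(1_Y)-F_\mu(p)]\ge H(\mu)$. Consequently $H(\mu)\le G(\mu)\le H(\mu)+R(\mu)$.*

The second shows that broken links make $G$ grow faster than the density.

**Lemma 3.** *Let $\kappa$ refer to the convex beliefs at intensity $\mu$. For $C\ge1$,*

$$G(C\mu)\ge C\,[G(\mu)+\kappa R(\mu)\log C].$$

The third shows that the exact entropy can grow in this way only if the optimal tracker makes errors.

**Lemma 4.** *For every integer $m\ge1$ and $\zeta\in(0,1)$,*

$$H(\mu)\le mH(\mu/m)+\operatorname{err}(\mu)\log\frac m\zeta+R(\mu)\log\frac1{1-\zeta}.$$

*Proof of theorem 1.* Let $m=\lceil C\rceil$ and $R=R(\mu)$. Apply lemmas 2 and 4 to $C\mu$, with $\zeta=\varepsilon/(1+\varepsilon)$ (or $\zeta\to0$ if $\varepsilon=0$). This gives

$$G(C\mu)\le mH(C\mu/m)+CR\,[1+\varepsilon\log m+g(\varepsilon)].$$

By lemma 2, and lemma 3 with factor $m/C$, we have $mH(C\mu/m)\le mG(C\mu/m)\le CG(\mu)$. Comparison with the lower bound on $G(C\mu)$ in lemma 3 yields (9). ∎

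### B. Recovery of whole tracks

For fixed $S$, we can bound the stricter measure $\delta$, at a polynomial rate.

**Theorem 2.** *There is a constant $K_S=S^{O(S)}$ such that, for every $\mu$ and every $C\ge2$,*

$$\delta\le K_S\big[\varepsilon(C\mu)+C^{-1/(\omega+2)}\big], \tag{11}$$

*where $\omega=S$ for the convex beliefs and $\omega=2$ for the tightened beliefs.*

The proof is in appendix C. The constant 1 in (9) arises because lemma 2 charges for every link. To remove it, we apply lemma 2 to a thinned scene, which contains each kind of track only in proportion to the error made on it.

**Corollary 1.** *Let $0<\varepsilon\le1/2$, and suppose that some tracker has link error rate at most $\varepsilon$ at intensity $\rho_0\mu$. At any intensity $\rho\mu$ with $0<\rho\le\varepsilon^4\rho_0$, let $\hat Y$ contain the candidates whose tightened belief exceeds $1/2$. Then the tracks in $\hat Y$ are disjoint, and*

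$$\mathbb E|\hat Y\triangle Y|\le4S^2K_S\,\varepsilon\,n_2,\qquad \mathbb E\|q-p\|_1\le2S^2K_S\,\varepsilon\,n_2 .$$

*Proof.* Theorem 2 with $C=\rho_0/\rho$ gives $\delta\le2K_S\varepsilon$. Disjointness follows from (3). We have $|\hat Y\triangle Y|\le2\|q-1_Y\|_1$, and $\mathbb E\|q-p\|_1\le\mathbb E\|q-1_Y\|_1$ by Jensen's inequality. Now apply (8). ∎

In particular, fix $S$ and take any sequence of models in which the optimal tracker has vanishing error. If the density is reduced by a factor that tends to infinity, however slowly, convex inference recovers all but a vanishing fraction of the tracks.

### C. Other free energies

**Theorem 3.** *There is a constant $K_S'$, depending only on $S$, with the following properties.*

1. *Consider a cued model and any weights $\gamma_s,\beta_s\in[0,1]$. Let $\tilde\delta$ refer to a global minimiser of (6), and $\delta$ to the convex beliefs. Then $\tilde\delta\le K'_S\,\delta\log(e+1/\delta)$.*
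2. *In any model, a solution of the LP that maximises $\sum_yq_y\log\mu(y)$ subject to (3) satisfies, for every $C\ge2$,*
$$\delta\le K'_S\big[\varepsilon(C\mu)+C^{-1/(S+2)}+H(\mu)/R(\mu)\big].$$

The proof is in appendix D, which also shows that an approximate minimiser suffices in theorem 2.

### D. Uses and limitations

The results can be read in two directions. They guarantee the performance of a tractable tracker. They also give a lower bound on the error of every tracker: simulating the convex method at intensity $\mu$ estimates $\kappa$, and then $\varepsilon(C\mu)\ge\kappa-2.4/\log C$ for integers $C\ge2$.

The bounds are averages over data drawn from the model, and $K_S$ is too large for numerical use. The density factor grows as the tolerated error falls. We have not shown that one fixed factor suffices for vanishing error. For non-convex weights, theorem 3 concerns the global minimiser, which BP need not find.

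## IV. Examples

When $\varepsilon=0$, theorem 1 reads $\kappa\le1/\log C$, which is informative precisely when $C>e$. Neither end of this range can be improved.

**Theorem 4.** *The following hold for the convex beliefs.*

1. *For each $C\in(1,e)$, there is a sequence of models with $\varepsilon(C\mu)\to0$ and $\kappa\to1$.*
2. *There are sequences of models and of factors $C\to\infty$ with $\varepsilon(C\mu)\log C\to0$ and $\kappa\log C\to1$.*

The constructions are in appendix E. The first is a version of the planted hypergraph model. Its mean degree scales as the density to the power $S-1$, so the gap between the bounds of [13] also corresponds to a density factor tending to $e$.

In the second, the beliefs give vanishing weight to a long track whose exact posterior probability tends to one. Thus convexity alone does not prevent beliefs from ruling out the truth, and a guarantee on whole tracks for the convex beliefs must depend on $S$.

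## V. Conclusion

For every Poisson model with a fixed number of scans, convex variational inference matches optimal data association to within constant factors in error and in density. The density factor depends on the number of scans and the tolerated error, but not on the sensors, the dynamics or the number of targets. For recovery of a positive fraction of the links, the critical factor for the convex beliefs is $e$. It remains open whether some efficient method attains vanishing error at every fixed factor above $e$.

## Appendix A: Proof of Free Energy Bounds

*Proof of lemma 2.* We define weights $v_u>0$ on the measurements, one scan at a time, and write $v^\alpha=\prod_{u\in\alpha}v_u$. Let $\alpha$ range over possibly empty tracks formed from the observed points of scans $1,\dots,s$. Let $\alpha'$ range over possibly empty tracks in the spaces $\mathcal Z_{s+1},\dots,\mathcal Z_S$. With $a(\emptyset)=0$, set

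$$M_s=\sum_\alpha v^\alpha\int a(\alpha\cup\alpha')\,\mathrm d\alpha'.$$

For $u\in\mathcal Z_s$, restrict $\alpha$ to scans before $s$, and set

$$\lambda_s(u)=\sum_\alpha v^\alpha\int a(\alpha\cup\{u\}\cup\alpha')\,\mathrm d\alpha',\qquad \Lambda_s=\int\lambda_s(u)\,\mathrm du.$$

For each observed $u$ in scan $s$, let $v_u=1/\lambda_s(u)$, or $v_u=1$ if $\lambda_s(u)=0$. Write $Z_s=Z\cap\mathcal Z_s$. Since $\lambda_s$ depends only on earlier scans,

$$Q(Z)=\prod_se^{-\Lambda_s}\prod_{u\in Z_s}\lambda_s(u)$$

is a product of conditional Poisson densities, and hence a probability density.

We claim that, for almost every $Z$ and every feasible $q$,

$$-F_a(q)\le|a|+|Z|+\log Q(Z). \tag{12}$$

If some observed $u$ has $\lambda_s(u)=0$, then, outside a null set, every candidate through $u$ has $a(y)=0$. Both sides of (12) are then $-\infty$. Otherwise $M_0=|a|$ and $M_s=M_{s-1}-\Lambda_s+|Z_s|$, so

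$$\sum_ya(y)v^y=M_S=|a|+|Z|-\sum_s\Lambda_s.$$

By (3) and the inequality

$$q\log(r/q)+q\le r, \tag{13}$$

we have $-F_a(q)\le\sum_ya(y)v^y-\sum_u\log v_u$. This proves (12).

Next, $\mathbb EF_\mu(1_Y)=H(\mu)-\mathbb E\log L(Z)-|\mu|$. Non-negativity of the Kullback-Leibler divergence gives $\mathbb E\log Q(Z)\le\mathbb E\log L(Z)-|\mu|$. Combining these with (12) and $\mathbb E|Z|=R(\mu)+|\mu|$ proves (10).

For the lower bound, order the measurements. Repeatedly draw a track through the first uncovered measurement, with probabilities $p_y$, and stop if two tracks overlap. This produces the partition $Y'$ with probability $\prod_{y\in Y'}p_y$, so these products sum to at most one. The entropy of the posterior is therefore at most

$$-\sum_yp_y\log p_y=\mathbb E[F_\mu(1_Y)\mid Z]-F_\mu(p).$$

Taking expectations completes the proof. ∎

## Appendix B: Proof of Density Comparisons

*Proof of lemma 3.* Let $Y$ have intensity $C\mu$. Retain each track independently with probability $1/C$, obtaining $Y'$ of intensity $\mu$. Let $q'$ be the convex beliefs for the retained measurements, extended by zero, and put

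$$\bar q=C\,\mathbb E[q'\mid Y].$$

Each measurement is retained with probability $1/C$, so $\bar q$ is feasible for the full scene.

Let $k(y)$ be the number of true tracks that meet $y$. The belief $q'_y$ vanishes unless all of them are retained, an event of probability $C^{-k(y)}$. Jensen's inequality on this event gives

$$C\,\mathbb E[q'_y\log q'_y\mid Y]\ge\bar q_y\log\bar q_y+\bar q_y\,(k(y)-1)\log C.$$

Consequently,

$$F_{C\mu}(\bar q)\le C\,\mathbb E\Big[F_\mu(q')-\log C\sum_yq'_yk(y)\Bigm|Y\Big],$$

whereas

$$F_{C\mu}(1_Y)=C\,\mathbb E\big[F_\mu(1_{Y'})-|Y'|\log C\bigm|Y\big].$$

By (7), $\sum_yq'_yk(y)-|Y'|=\operatorname{cut}(q')$. Subtract and take expectations, noting that the minimum of $F_{C\mu}$ is at most $F_{C\mu}(\bar q)$. ∎

*Proof of lemma 4.* Give each true track one of $m$ colours, independently and uniformly, and let $c$ be the resulting colouring of the measurements. The colour classes are independent scenes of intensity $\mu/m$. Expanding the conditional entropy of $(Y,c)$ given $Z$ in both orders gives

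$$H(\mu)+|\mu|\log m=H(c\mid Z)+mH(\mu/m). \tag{14}$$

We bound $H(c\mid Z)$ by predicting the colours in scan order, using the optimal estimates of the predecessors. If the estimate is "none", predict uniformly. Otherwise, copy the colour of the estimated predecessor with probability $1-\zeta$, and predict uniformly with probability $\zeta$.

A correct estimate of "none" incurs log loss $\log m$, and there is at most one per track. A correctly estimated link incurs at most $-\log(1-\zeta)$. A wrong estimate incurs at most $\log(m/\zeta)$. Therefore

$$H(c\mid Z)\le|\mu|\log m+R(\mu)\log\frac1{1-\zeta}+\operatorname{err}(\mu)\log\frac m\zeta.$$

Substitution into (14) gives the result. ∎

## Appendix C: Proof of Recovery of Whole Tracks

Throughout, $R=R(\mu)$, $\varepsilon=\varepsilon(C\mu)$, and $B\le S^S$ is the number of partitions of a set of $S$ elements. By lemma 1, replacing $C$ by $\lfloor C\rfloor$ changes only the constant in (11), so we take $C$ to be an integer.

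**Lemma 5.** *The convex and tightened beliefs satisfy $\delta\le\omega\kappa+8B\varepsilon$. So does the LP solution, with $\omega=S$.*

*Proof.* A candidate outside $Y$ either contains a proper, non-empty part of some true track, or is a union of at least two true tracks.

Consider the first kind. For $t\in Y$, let $P_t$ be the total belief of candidates with $\emptyset\ne y\cap t\ne t$. By (3), the contribution of $t$ to $\operatorname{cut}(q)$ is

$$\sum_{y:\,y\cap t\ne\emptyset}q_y\Big(1-\frac{|y\cap t|}{|t|}\Big)\ge\frac{P_t}S.$$

This contribution also equals $P_t+\sum_{y\supseteq t}q_y-1$, which is at least $P_t/2$ under (5). Hence candidates of the first kind have total belief at most $\omega\operatorname{cut}(q)$.

Now let $y$ be the union of true tracks $t_1,\dots,t_k$, with $q_y>0$. Moving a small amount of belief from $y$ to each $t_j$ preserves (3), and does not decrease the left side of (5). Optimality therefore implies $q_y/\mu(y)\le\prod_jq_{t_j}/\mu(t_j)$, so

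$$q_y\le\min\Big\{1,\frac{\mu(y)}{\prod_j\mu(t_j)}\Big\}.$$

For the LP, the same move shows that $\mu(y)\ge\prod_j\mu(t_j)$, so this bound still holds.

Let $\nu(y)$ be the sum of $\prod_j\mu(t_j)$ over partitions of $y$ into at least two parts. By the Mecke formula, the expected belief on candidates of the second kind is at most

$$B\int\min\{\mu,\nu\}\,\mathrm dy\le2B\int\frac{\mu\nu}{\mu+\nu}\,\mathrm dy. \tag{15}$$

Since $L(Z)\ge[\mu(y)+\nu(y)]L(Z\setminus y)$, we have $1-p_y\ge\nu(y)/[\mu(y)+\nu(y)]$. The last integral in (15) is thus at most

$$\mathbb E\sum_{t\in Y}(1-p_t)=\mathbb E|Y\setminus Y'|,$$

where $Y'$ is an independent draw from the posterior.

If $t\in Y\setminus Y'$, then either a point of $t$ has a different predecessor in $Y'$, or the last point of $t$ has a successor in $Y'$. Each measurement whose predecessors differ accounts for at most two such tracks. Both $Y$ and $Y'$ disagree with the optimal estimator at $\operatorname{err}(\mu)$ measurements on average. Hence $\mathbb E|Y\setminus Y'|\le4\operatorname{err}(\mu)\le4\varepsilon R$, by lemma 1. ∎

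**Lemma 6.** *Let $q$ be any feasible beliefs with measures $\kappa,\delta$, and let $G_q=\mathbb E[F_\mu(1_Y)-F_\mu(q)]$. For every $\tau\in(0,1]$,*

$$\kappa\log\frac{C\kappa}S\le2S\delta+\delta\log\frac1\tau+\tau B+\varepsilon\log(2C)+\frac{H(\mu)-G_q}R. \tag{16}$$

*Proof.* Let $\mathcal O$ contain all candidates except the true tracks with at least two points. For a track $t$ and a non-empty $\alpha\subseteq t$, define

$$x_\alpha(t)=\mathbb E\sum_{y\in\mathcal O:\,y\cap t=\alpha}q_y,$$

where $\mathcal O$ and $q$ are evaluated in the scene $Y\cup\{t\}$. In the same scene, put $d(t)=1-\mathbb Eq_t$ if $|t|\ge2$, and $d(t)=1$ otherwise. By (3),

$$\sum_{\alpha\ni u}x_\alpha(t)=d(t)\quad\forall\,u\in t. \tag{17}$$

Let $\sigma(t)=\sum_\alpha x_\alpha(t)-d(t)$. Then $0\le\sigma\le Sd$, $\sigma$ vanishes on single points, and $\int\mu\sigma\,\mathrm dt=\kappa R$.

Define two intensities, $\mu'=d\mu$ and

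$$a(\alpha)=\int_{t\supseteq\alpha}\mu(t)x_\alpha(t)\,\mathrm d(t\setminus\alpha),$$

where $t=\alpha$ is included. By (8), $R(\mu')\le S\delta R$. We bound the following quantity from both sides:

$$J=\int\mu(t)\Big[\sum_\alpha x_\alpha(t)\log\frac{a(\alpha)}{x_\alpha(t)}-d(t)\log\mu(t)\Big]\mathrm dt.$$

*Upper bound.* Draw a scene of intensity $C\mu'$, and give belief $x_\alpha(t)/d(t)$ to each part $\alpha$ of each true track $t$. These beliefs are feasible by (17). Apply (10) with intensities $C\mu'$ and $Ca$, and divide by $C$. The terms $|a|-|\mu'|$ cancel, leaving

$$J+\int\mu\sigma\log(Cd)\,\mathrm dt\le\frac{H(C\mu')}C+R(\mu').$$

Since $d\ge\sigma/S$ and $n_2\le R$, Jensen's inequality shows that the integral is at least $\kappa R\log(C\kappa/S)$. Lemma 4 with $m=C$ and $\zeta=1/2$, together with lemma 1, gives

$$\frac{H(C\mu')}C\le H(\mu)+\varepsilon R\log(2C)+R(\mu')\log2.$$

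Therefore

$$J\le H(\mu)+R\Big[\varepsilon\log(2C)+2S\delta-\kappa\log\frac{C\kappa}S\Big]. \tag{18}$$

*Lower bound.* Return to the scene of intensity $\mu$. If $y\in\mathcal O$ meets the true tracks $t_1,\dots,t_k$ in $\alpha_1,\dots,\alpha_k$, set

$$r_y=\mu(y)\prod_j\frac{x_{\alpha_j}(t_j)}{a(\alpha_j)},$$

taking $r_y=0$ if some $a(\alpha_j)=0$. Almost surely, all of the ratios are positive and finite whenever $q_y>0$.

Fix the scans that $y$ occupies and their division among $\alpha_1,\dots,\alpha_k$. In the Mecke formula, integration over $t_j\setminus\alpha_j$ cancels $a(\alpha_j)$. Thus the expected sum of $r_y$ is at most $n_1=|\mu|-n_2$ over single points, and at most $Bn_2$ over longer members of $\mathcal O$. The longer members all lie outside $Y$. Applying (13) with $r_y$ to single points, and with $\tau r_y$ to the rest, gives

$$\mathbb E\sum_{y\in\mathcal O}q_y\Big(\log\frac{r_y}{q_y}+1\Big)\le n_1+\tau BR+\delta R\log\frac1\tau. \tag{19}$$

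By the Mecke formula, replacing $r_y$ by $\mu(y)$ on the left adds the first term of $J$.

It remains to account for the true tracks in $F_\mu(1_Y)-F_\mu(q)$. A true single point $t$ contributes $-\log\mu(t)-1$ through $F_\mu(1_Y)$. A longer true track contributes

$$q_t\Big(\log\frac{\mu(t)}{q_t}+1\Big)-\log\mu(t)-1\le-(1-q_t)\log\mu(t).$$

The expected total is at most the second term of $J$, minus $n_1$. Adding this to (19), we obtain

$$G_q\le J+\tau BR+\delta R\log(1/\tau).$$

Together with (18), this proves (16). ∎

*Proof of theorem 2.* The exact marginals satisfy (3) and (5), so lemma 2 gives $G_q\ge H(\mu)$ for both kinds of beliefs. By lemma 5, it suffices to bound $\kappa$, and we may assume that $\kappa\ge1/C$.

Set $\tau=\kappa/B$ in (16). Lemma 5 gives $\delta\log(1/\tau)\le\omega\kappa\log(B/\kappa)+8B\varepsilon\log(BC)$, and hence

$$\kappa\log(C\kappa^{\omega+1})\le A_1\kappa+A_2\,\varepsilon\log C, \tag{20}$$

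where $A_1=1+\log S+2S\omega+\omega\log B$ and $A_2=S^{O(S)}$.

Either $\kappa\le e^{A_1/(\omega+1)}C^{-1/(\omega+2)}$, or the logarithm on the left of (20) exceeds $A_1+(\log C)/(\omega+2)$. In the second case, $\kappa\le(\omega+2)A_2\varepsilon$. Since $e^{A_1/(\omega+1)}=S^{O(S)}$, the theorem follows. ∎

## Appendix D: Proof for Other Free Energies

Let $q$ minimise $F_\mu$ over either feasible set, and let $\tilde q$ lie in the same set. First-order optimality gives

$$F_\mu(\tilde q)-F_\mu(q)\ge\sum_y\Big(\tilde q_y\log\frac{\tilde q_y}{q_y}-\tilde q_y+q_y\Big).$$

Every term is non-negative. Retaining those with $y\notin Y$ and applying the log-sum inequality,

$$\tilde\delta\log(\tilde\delta/\delta)-\tilde\delta\le\mathbb E[F_\mu(\tilde q)-F_\mu(q)]/R. \tag{21}$$

In particular, solving to tolerance $\eta R$ gives $\tilde\delta\le e^2\delta+\eta$.

*Proof of theorem 3.* For part 1, let $\tilde q$ minimise (6). Let $\Phi(q)$ be the sum of $\phi(w)$ over all of the quantities $w=q_s^{i,j}$ and $w=1-q_s^{0,j}$. Since $\phi\ge0$,

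$$F_\mu(\tilde q)-F_\mu(q)\le\|q-\tilde q\|_1+\Phi(q).$$

Each $w$ has true value zero or one. By (8), the deviations from the true values total at most $S(S+1)W(q)$. If the true value is zero, we use $\phi(w)\le w$. If it is one, we use $\phi(w)\le\tau+(1-w)\log(1/\tau)$, and there are two such terms per true link. Taking $\tau=\min\{\delta,1\}$ gives $\mathbb E\Phi(q)=O(S^2)R\,\delta\log(e+1/\delta)$.

By (8) and (21),

$$\tilde\delta\log(\tilde\delta/\delta)\le(S+2)\tilde\delta+(S+1)\delta+\mathbb E\Phi(q)/R.$$

Hence either $\tilde\delta\le e^{S+3}\delta$, or $\tilde\delta\le(S+1)\delta+\mathbb E\Phi(q)/R$. This proves part 1.

For part 2, the LP solution has $\sum_yq_y\log\mu(y)\ge\sum_{t\in Y}\log\mu(t)$ and $q_y\le1$. Therefore

$$G_q\ge-\mathbb E\|q-1_Y\|_1\ge-(S+1)\delta R.$$

Lemmas 5 and 6 now give (20), with larger constants and with $H(\mu)/R$ added on the right. The remainder of the proof of theorem 2 is unchanged. ∎

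## Appendix E: Construction of Examples

In both constructions, each $\mathcal Z_s$ is a copy of $[0,1]$.

### A. Factors below $e$

Fix $\theta\in(1,e/C)$, let $S\to\infty$, and put $b=S^2$ and $p_0=(\theta/b)^S$. Divide each scan into $M$ equal cells. Form a codebook by including each sequence of $S$ cells independently with probability $p_0$. Call a track *admissible* if it has $S$ points and its cells form a codeword. Let $\mu$ be uniform on admissible tracks, with $|\mu|=b$.

Given that there are $n$ true tracks, the joint probability of a codebook and $n$ of its words is the probability of the codebook divided by the $n$th power of its size. As $M\to\infty$ with $S$ fixed, this size is $(1+o(1))p_0M^S$ in probability. In the limit, the true tracks therefore occupy distinct cells, and every other candidate is admissible independently with probability $p_0$. We analyse this limit. Choosing $M$ large, and then a codebook for which $\varepsilon(C\mu)+1-\kappa$ is no greater than its mean, gives a deterministic model.

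At intensity $C\mu$, $n/b\to C$ in probability. Since $(j!)^{1/j}$ is increasing, the expected number of admissible partitions other than the truth is at most

$$\sum_{j=2}^n\binom nj(j!)^{S-1}p_0^j\le\sum_{j\ge2}\Big[n\Big(\frac{\theta\,(n!)^{1/n}}b\Big)^S\Big]^j.$$

The inner ratio tends to $\theta C/e<1$, so the sum tends to zero. Hence $\varepsilon(C\mu)\to0$.

At intensity $\mu$, $n/b\to1$, and $D=p_0n^S=(\theta+o(1))^S$. Let $\mathcal A$ be the set of admissible candidates. With high probability, $|\mathcal A|\le2D$. The convex beliefs are $q=nP$, where $P$ is the distribution of greatest entropy on $\mathcal A$ that covers each measurement with probability $1/n$. By convex duality, its entropy is

$$\inf\Big\{\log\sum_{y\in\mathcal A}e^{\xi(y)}:\ \sum_{u\in Z}\xi_u=0\Big\},\qquad\xi(y)=\sum_{u\in y}\xi_u. \tag{22}$$

Simultaneous cyclic shifts of the measurement indices divide the $n^S$ full candidates into $n^{S-1}$ partitions of $Z$. Each partition contains a candidate with $\xi(y)\ge0$. By the Chernoff bound, for fixed $\xi$, fewer than $D/(2n)$ candidates with $\xi(y)\ge0$ are admissible with probability at most $e^{-D/(8n)}$.

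The sets $\{y:\xi(y)\ge0\}$ are cut out by half-spaces in dimension $nS$, so there are at most $(n^S+1)^{nS}$ of them by Sauer's lemma [23]. A union bound shows that, with high probability, (22) is at least $\log(D/(2n))$.

If $P$ gives mass $f$ to the true tracks, its entropy is at most $\log2+\log n+(1-f)\log(2D)$. It follows that $f=O(\log n/\log D)\to0$.

Finally, fix $\eta>0$. A uniformly chosen full candidate meets at most $(1-\eta)S$ true tracks with probability at most $2^S(S/n)^{\eta S}$. Multiplied by $D$, this still tends to zero. With high probability, every false admissible candidate thus meets more than $(1-\eta)S$ true tracks, and

$$\operatorname{cut}(q)\ge n(1-f)(1-\eta)S-n.$$

Since $R(\mu)=b(S-1)$ and $\eta$ is arbitrary, $\kappa\to1$. This proves part 1 of theorem 4. ∎

### B. Large factors

Fix $\eta\in(0,1)$, let $m\to\infty$, and put $\ell=m^2$, $S=\ell^2$ and $\theta=e^{-(1-\eta)m}$. Let $\mu(y)=\theta/\binom S{|y|}$ if $|y|\in\{m,\ell\}$, and zero otherwise. Then $|\mu|=2\theta$ and $R(\mu)=\theta(\ell+m-2)$.

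Take $C=1/(\theta m^2)$. At intensity $C\mu$, a given track shares the scene with another with probability at most $2/m^2$. Linking all measurements in scan order is correct whenever the track is alone. Hence $\varepsilon(C\mu)=O(m^{-2})$, and $\varepsilon(C\mu)\log C\to0$.

At intensity $\mu$, the scene consists of a single track $t$ of length $\ell$ with probability $(1-o(1))\theta$. Scenes with several tracks have probability $O(\theta^2)$, so by symmetry $p_t\to1$ on this event. Also by symmetry, each subset $y\subset t$ of size $m$ has belief $q_y=m(1-q_t)/\binom\ell m$. Stationarity in $q_t$ gives $q_t/\mu(t)=(q_y/\mu(y))^m$, so

$$q_t\le\binom S\ell^{-1}\left[\frac{m\binom Sm}{\theta\binom\ell m}\right]^m=e^{-\eta\ell+o(\ell)}.$$

Here we used $\binom S\ell=(eS/\ell)^\ell e^{o(\ell)}$ and $\binom Sm/\binom\ell m=(S/\ell)^me^{O(1)}$.

Thus $\operatorname{cut}(q)=(m-1)(1-q_t)=(1-o(1))m$ on this event, and $\kappa\ge(1-o(1))/m$. Since $\log C=(1-\eta+o(1))m$, we obtain $\liminf\kappa\log C\ge1-\eta$. Letting $\eta\to0$ slowly, and using theorem 1 for the upper bound, proves part 2 of theorem 4. ∎
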